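\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand\ud{{\mathrm{d}}}
\newcommand\bP{{\mathbb{P}}}
\newcommand\bE{{\mathbb{E}}}
\newcommand\bR{{\mathbb{R}}}
\newcommand\tdis{t_{\mathrm{dis}}}
\newcommand\tmix{t_{\mathrm{mix}}}
\newcommand\tcpl{t_{\mathrm{cpl}}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Coupling passive tracers in an arbitrary planar shear flow,\\
and related mixing problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a co-adapted coupling of two passive tracers in a steady planar shear flow whose profile is any locally bounded measurable function. The coupling succeeds almost surely, unless the profile is constant and there is no streamwise diffusion. For every pair of starting points, its median coupling time is within an absolute constant factor of the best achievable by any coupling, co-adapted or not. Up to such a factor, this time is an explicit functional of the stream function.

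In a channel that is periodic in the streamwise direction, it follows that the co-adapted coupling time, the total variation mixing time and the $L^2$ dissipation time, all measured along streamlines, agree up to absolute constants. By a different argument, the last two also agree for steady parallel flows whose cross-section is $\bR^d$, a flat torus or a smooth bounded convex domain, with a constant depending only on $d$.
\end{abstract}

\noindent\emph{Keywords:} co-adapted coupling, shear flow, Kolmogorov diffusion, mixing time, enhanced dissipation.

\noindent\emph{Classification:} 60J60, 60J55, 76F25.

\section{Introduction}\label{sec:intro}

A \emph{coupling} of a Markov process is a pair of copies of it, built on one probability space with the aim of making them meet. The chance that they have not met by time $t$ bounds the total variation distance between their laws. The couplings that can be built in practice are usually \emph{co-adapted}: neither copy may use the future of the other. It is therefore important to know how much time is lost through this restriction.

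This paper answers that question for passive tracers in a steady planar shear flow. A tracer obeys the stochastic differential equations
\begin{equation}\label{eq:sde}
\begin{aligned}
\ud X_t&=\ud B_t,\\
\ud Y_t&=v(X_t)\,\ud t+\kappa\,\ud W_t,
\end{aligned}
\end{equation}
where $B$ and $W$ are independent standard Brownian motions, $\kappa\ge0$, and the profile $v$ is locally bounded and Borel. We show that the restriction costs at most an absolute constant factor in the median coupling time. Any cross-stream diffusivity $D>0$ reduces to \eqref{eq:sde} on rescaling $x$. This changes only the profile, so the result is uniform in the P\'eclet number.

The question comes from Jansons and Metcalfe \cite{JM}, who proposed optimal Markovian coupling as a way of studying mixing in fluids. They treated the Kolmogorov diffusion, $v(x)=x$ and $\kappa=0$, by asymptotic and numerical methods. They also considered nonlinear $v$, but observed that their control problem then ceases to describe a coupling. A successful co-adapted coupling of the Kolmogorov diffusion had been found by Ben Arous, Cranston and Kendall \cite{BCK}, and there are constructions for iterated time integrals \cite{KP} and for local time \cite{K}. Each uses the special form of the functional. Markovian couplings need not reproduce the tail of the total variation distance, even for linear equations \cite{BK,BCS}. Our concern is with its time scale.

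On the fluid-dynamical side, the $L^2$ decay of a scalar along streamlines is well understood; see \cite{BC,W} and, in higher dimensions, \cite{CG}. In particular, Wei \cite{W} bounded the dissipation time of a continuous periodic profile in terms of the distance of its stream function from affine functions, and we use the same quantity. Less is known in total variation. The usual passage from $L^2$ to total variation, as in \cite{IZ}, needs streamwise diffusion and loses a logarithm of the P\'eclet number. Gardner, Liss and Mattingly \cite{GLM} avoid this loss by a Girsanov argument, for radial flows and for a class of piecewise smooth profiles with finitely many critical points. We show that no logarithm is lost for any locally bounded profile.

In \S\ref{sec:formulation} we define the length scale that governs the problem and state the main theorem. In \S\ref{sec:spread} we estimate the spread of a tracer, which gives the lower bound for all couplings. In \S\ref{sec:steering} we show that a profile capable of creating a streamwise separation is also capable of removing it. This takes the place of a smoothness assumption, and leads to the coupling in \S\ref{sec:coupling}.

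We apply the coupling to a periodic channel in \S\ref{sec:channel}. Two variants, singular profiles and cross-sections of higher dimension, are treated in \S\ref{sec:variant}. In higher dimensions we obtain the mixing time, but not a co-adapted coupling. Finally, \S\ref{sec:discussion} describes what remains open.

\section{Formulation}\label{sec:formulation}

Let $(X,Y)$ and $(X',Y')$ be tracers started at $p=(x,y)$ and $p'=(x',y')$. Their coupling is co-adapted if the driving processes $(B,W)$ and $(B',W')$ are planar Brownian motions in a common filtration. The coupling time $\tau$ is the first time after which the tracers agree. We write $d_t(p,p')\in[0,1]$ for the total variation distance between their laws at time $t$, so that every coupling has
\begin{equation}\label{eq:aldous}
d_t(p,p')\le\bP[\tau>t].
\end{equation}
Throughout, $c$ and $C$ denote positive absolute constants, whose values may change.

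We use only couplings with $\ud B'=\pm\ud B$ and $\ud W'=\pm\ud W$, the signs being predictable. Put
\[
M=\tfrac12(X+X'),\qquad H=\tfrac12(X-X'),\qquad Z=Y-Y'.
\]
Unless we say otherwise $\ud W'=\ud W$, and then
\begin{equation}\label{eq:Z}
\ud Z=\bigl(v(M+H)-v(M-H)\bigr)\,\ud t.
\end{equation}
As in \cite{JM}, we say that the diffusion is \emph{on} when $\ud B'=-\ud B$. Then $M$ is frozen and $H$ is a standard Brownian motion. When $\ud B'=\ud B$ the diffusion is \emph{off}: $H$ is frozen and $M$ is a standard Brownian motion. For linear $v$ the midpoint $M$ drops out of \eqref{eq:Z}, and switching the diffusion off moves $Z$ at a known speed. For general $v$, neither the speed nor the direction of this motion is known in advance.

Let $\psi(x)=\int_0^xv$ be the stream function. For $m\in\bR$ and $r\ge0$ define
\begin{equation}\label{eq:s}
e(m,r)=\min_{a,b\in\bR}\left(r\int_{m-r}^{m+r}|\psi(u)-a-bu|^2\,\ud u\right)^{1/2},
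\qquad s(m,r)=e(m,r)+\kappa r.
\end{equation}
The quantity $s(m,r)$ measures the streamwise spread that a tracer acquires while it explores $[m-r,m+r]$. It is continuous in $(m,r)$ and vanishes at $r=0$. Since the minimum of the integral increases with the interval,
\begin{equation}\label{eq:monotone}
s(m',r')\ge(r'/r)^{1/2}s(m,r)
\quad\text{if } r>0 \text{ and }[m-r,m+r]\subset[m'-r',m'+r'].
\end{equation}
We define the \emph{distance} between $p$ and $p'$ by
\begin{equation}\label{eq:rho}
\rho(p,p')=\min\bigl\{r\ge|x-x'|:\ s\bigl(\tfrac12(x+x'),r\bigr)\ge|y-y'|\bigr\}.
\end{equation}
It vanishes only when $p=p'$. By \eqref{eq:monotone} it is finite, provided that $\kappa>0$ or $v$ is not almost everywhere constant. In the excluded case $Z$ can never change. For the Kolmogorov diffusion, $\rho$ is comparable to $|x-x'|+|y-y'|^{1/3}$.

\begin{theorem}\label{thm:main}
Let $v:\bR\to\bR$ be locally bounded and Borel, and let $\kappa\ge0$. Suppose that $\kappa>0$ or that $v$ is not almost everywhere constant. Let $p\ne p'$ and $\rho=\rho(p,p')$.
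\begin{enumerate}
\item[(i)] There is a co-adapted coupling such that $\bP[\tau>t]\le C(\rho^2/t)^{1/40}$ for all $t>0$.
\item[(ii)] Every coupling satisfies $\bP[\tau\le t]\le1-d_t(p,p')\le C(t/\rho^2)^{1/2}$ for all $t>0$.
\end{enumerate}
The constant $C$ does not depend on $v$, $\kappa$, $p$ or $p'$.
\end{theorem}

Thus the coupling in (i) has median at most $C\rho^2$, and no coupling has median below $c\rho^2$. The objective in \cite{JM} is the best probability $\phi$ of coupling before an independent exponential time of rate $\lambda$. With the supremum taken over co-adapted couplings, integrating the two bounds gives
\[
1-C(\lambda\rho^2)^{1/40}\le\phi\le C(\lambda\rho^2)^{-1/2}.
\]
Note also that $\rho=|x-x'|$ when $y=y'$. So (i) gives a cross-stream H\"older estimate for the semigroup of \eqref{eq:sde} that does not involve the flow at all.

\section{The spread of the tracers}\label{sec:spread}

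We begin with a single tracer. Fix $I=[m-r,m+r]$ with $r>0$, and let $a,b$ attain the minimum in \eqref{eq:s}.

\begin{lemma}\label{lem:spread}
Let $X_0\in I$ and $t\le r^2$. If $T\le t$ is a stopping time no later than the exit time of $X$ from $I$, then
\[
\bE\,|Y_T-Y_0-bT|^2\le16\,\frac{\sqrt t}{r}\,s(m,r)^2.
\]
\end{lemma}

\begin{proof}
Put $g(u)=\psi(u)-a-bu$, so that $\int_Ig^2=e(m,r)^2/r$. As $g$ is locally Lipschitz, It\^o's formula applies to its primitive and gives
\begin{equation}\label{eq:ito}
Y_T-Y_0-bT=2\int_{X_0}^{X_T}g(u)\,\ud u-2\int_0^Tg(X_u)\,\ud B_u+\kappa W_T.
\end{equation}
By the Cauchy--Schwarz inequality, the first integral has second moment at most $\bE|X_T-X_0|\int_Ig^2\le\sqrt t\int_Ig^2$. The second has second moment at most $\int_0^t(2\pi u)^{-1/2}\ud u\int_Ig^2\le\sqrt t\int_Ig^2$. Finally, $\bE W_T^2\le t\le r\sqrt t$. Add the three $L^2$ norms.
\end{proof}

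We shall also use Doob's inequality in the form
\begin{equation}\label{eq:doob}
\bP\Bigl[\max_{u\le t}|X_u-X_0|\ge r/2\Bigr]\le4t/r^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $m=\frac12(x+x')$ and $0<r<\rho$. We show that $1-d_t\le136\sqrt t/r$, and may assume that $t\le r^2$.

If $|x-x'|>r$, then by \eqref{eq:doob} each tracer stays on its own side of the line $x=m$, except with probability $4t/r^2$. Otherwise $|x-x'|\le r$, and so $s(m,r)<|y-y'|$. Lemma \ref{lem:spread} and \eqref{eq:doob} then give
\[
\bP\bigl[\,|Y_t-y-bt|\ge\tfrac12|y-y'|\,\bigr]\le4t/r^2+64\sqrt t/r,
\]
and the same holds for $Y'_t-y'-bt$. In both cases the two laws are carried by disjoint sets, up to an error of $68\sqrt t/r$ each. Now let $r\uparrow\rho$.
\end{proof}

The same estimates limit the harm done by a failed attempt at coupling. Write $\rho_T$ for the distance between the tracers at time $T$.

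\begin{lemma}\label{lem:growth}
Consider a co-adapted coupling with $M_0=m$. Let $r\ge\rho_0>0$, and let $T\le t$ be a stopping time. With probability at least $1-72\sqrt t/r$,
\[
|Z_T|\le2s(m,r)\qquad\text{and}\qquad\rho_T\le4r.
\]
\end{lemma}

\begin{proof}
We may assume that $t\le r^2$. Both tracers start within $r/2$ of $m$, so they stay in $I$ up to time $t$, except with probability $8t/r^2$. Let $T'$ be the minimum of $T$ and their exit times. Apply Lemma \ref{lem:spread} to both tracers and subtract, so that $bT'$ cancels. Chebyshev's inequality gives $|Z_{T'}-Z_0|\le s(m,r)$, except with probability $64\sqrt t/r$.

Outside these two events $T'=T$. Since $|Z_0|\le s(m,r)$, we have $|Z_T|\le2s(m,r)$. Also $|X_T-X'_T|\le2r$, and $s(M_T,4r)\ge2s(m,r)$ by \eqref{eq:monotone}. Hence $\rho_T\le4r$.
\end{proof}

\section{Steering with the diffusion off}\label{sec:steering}

Suppose that the diffusion is switched off with $M=m$ and $H=h$. By \eqref{eq:Z}, the subsequent change in $Z$ is
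\[
\int_0^tg_h'(M_u)\,\ud u,\qquad\text{where}\quad g_h(x)=\psi(x+h)-\psi(x-h).
\]
Replacing $h$ by $-h$ reverses its sign. We first choose $|h|$ to make this change large, and then choose the sign of $h$ to give it the required direction. Throughout this section we fix $m$ and $R>0$, and write
\[
\sigma(g)=\min_{a\in\bR}\left(R\int_{m-2R}^{m+2R}|g-a|^2\right)^{1/2}.
\]

\subsection{The size of the gap}

A small gap between the tracers still detects the shear on the scale $R$, with only a polynomial loss. This is an inequality of Whitney type from approximation theory, and we include the short proof.

\begin{lemma}\label{lem:gap}
Let $0<\delta\le R$ and $e(m,R)>0$. There is an $h\in(0,\delta/2]$, with $h/\delta$ rational, such that
\[
\sigma(g_h)\ge\tfrac14(\delta/R)^2e(m,R).
\]
\end{lemma}

\begin{proof}
Let $\bar\sigma$ be the supremum of $\sigma(g_h)$ over $0<h\le\delta/2$, and let $\|\cdot\|$ be $\sqrt R$ times the norm of $L^2[m-R,m+R]$. For $0<u\le\delta$, the second difference
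\[
\Delta_u\psi(x)=\psi(x+u)-2\psi(x)+\psi(x-u)=g_{u/2}(x+u/2)-g_{u/2}(x-u/2)
\]
satisfies $\|\Delta_u\psi\|\le2\bar\sigma$.

Let $\tilde\psi$ be the convolution of $\psi$ with $\varphi(u)=\delta^{-2}(\delta-|u|)^+$. Then
\[
\tilde\psi-\psi=\int_0^\delta\varphi(u)\,\Delta_u\psi\,\ud u,
\qquad\tilde\psi''=\delta^{-2}\Delta_\delta\psi.
\]
So $\|\tilde\psi-\psi\|\le\bar\sigma$, and $\tilde\psi$ is within $R^2\|\tilde\psi''\|\le2(R/\delta)^2\bar\sigma$ of its tangent line at $m$. Hence $e(m,R)\le3(R/\delta)^2\bar\sigma$. The lemma follows because $\sigma(g_h)$ is continuous in $h$.
\end{proof}

\subsection{The sign of the gap}

The next lemma covers at once functionals that drift, as in a linear shear, and functionals that only fluctuate, as in a rough one. Its use of a logarithmic derivative is close to that in \cite[Lemma 4.2]{W}.

\begin{lemma}\label{lem:cross}
Let $g$ be locally Lipschitz with $\sigma=\sigma(g)>0$. Let $M$ be a Brownian motion started at $m$, and put $A_t=\int_0^tg'(M_u)\,\ud u$. Given $\Lambda,K\ge1$, let $T=(\Lambda^2K^5R)^2$. There is a deterministic sign $\epsilon\in\{-1,1\}$ such that
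\[
\bP\Bigl[\max_{t\le T}\epsilon A_t<\Lambda\sigma\Bigr]\le C/K.
\]
\end{lemma}

\begin{proof}
Take $m=0$. Let $\ell$ be the local time of $M$ at $0$, normalized so that $|M|-\ell$ is a martingale, and let $\gamma$ be its right-continuous inverse. Then $\xi_u=A_{\gamma_u}$ is a L\'evy process. We find its characteristic exponent, deduce that $\xi$ is spread out, and then extract a direction.

\emph{The exponent.} Fix $k\in\bR$ and let $f(x)=\bE_x\exp(ikA_{T_0})$, where $T_0$ is the hitting time of $0$. Thus $|f|\le1$ and $f(0)=1$. If $S$ is the exit time from a bounded interval with one end at $0$, the Markov property gives
\[
f(x)=\bE_xf(M_S)+ik\,\bE_x\int_0^S(g'f)(M_u)\,\ud u.
\]
Hence $f'$ is locally Lipschitz on each closed half-line, and $f''=-2ikg'f$ almost everywhere. Put
\[
\Phi=-\tfrac12\bigl(f'(0+)-f'(0-)\bigr).
\]
By the It\^o--Tanaka formula, $f(M_t)\exp(ikA_t+\Phi\ell_t)$ is a local martingale. It is bounded up to time $\gamma_u$, so $\bE\exp(ik\xi_u)=\exp(-u\Phi)$.

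On each half-line $(|f|^2)''=2|f'|^2$. So $|f|^2$ is convex and bounded there, and its derivative tends to zero at infinity. Integrating gives
\begin{equation}\label{eq:energy}
\int_\bR|f'|^2=2\re\Phi.
\end{equation}
We claim that
\begin{equation}\label{eq:Phi}
R|\Phi|\ge\tfrac1{16}\min(1,k^2\sigma^2).
\end{equation}
Write $\eta=R|\Phi|$, and suppose that $\eta\le1/16$. On $J=[-2R,2R]$, equation \eqref{eq:energy} gives $|f-1|^2\le4\eta\le1/4$. Therefore $q=f'/f$ satisfies $R\int_J|q|^2\le8\eta$. Away from $0$ we have $q'+q^2=-2ikg'$, and $q$ jumps by $-2\Phi$ at $0$. So, on $J$,
\[
-2ikg(x)=q(x)+\int_0^xq^2+2\Phi\,1_{\{x>0\}}+\text{constant}.
\]
Taking $\sqrt R$ times the $L^2(J)$ norm modulo constants, we find that $2|k|\sigma\le\sqrt{8\eta}+20\eta\le8\sqrt\eta$. This proves \eqref{eq:Phi}.

\emph{The spread.} Put $n=\Lambda^2K^4$ and $z=\Lambda\sigma$. Let $U$ be an independent exponential variable of mean $nR$. Since $\re\Phi\ge0$, it follows from \eqref{eq:Phi} that
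\[
|\bE\exp(ik\xi_U)|=\frac1{|1+nR\Phi|}\le\min\Bigl(1,\frac{16}{nk^2\sigma^2}\Bigr)+\frac{16}n.
\]
The indicator of $[-z,z]$ is bounded by a multiple of a Fej\'er kernel with frequencies in $[-1/z,1/z]$. This gives Esseen's concentration inequality, and here
\begin{equation}\label{eq:esseen}
\bP[|\xi_U|\le z]\le Cz\int_{-1/z}^{1/z}|\bE\exp(ik\xi_U)|\,\ud k
\le C\Bigl(\frac\Lambda{\sqrt n}+\frac1n\Bigr)\le\frac C{K^2}.
\end{equation}

\emph{The direction.} Let $\xi^*$ and $\xi_*$ be the supremum and infimum of $\xi$ on $[0,U]$. The Wiener--Hopf factorization \cite[\S45]{S} states that, for any L\'evy process, $\xi^*$ and $\xi_U-\xi^*$ are independent, and the latter has the law of $\xi_*$. Since $\xi_*\le0\le\xi^*$,
\[
\bP[\xi^*<z]\;\bP[\xi_*>-z]\le\bP[|\xi_U|<z].
\]
By \eqref{eq:esseen}, one of the factors is at most $C/K$. Take $\epsilon=1$ if it is the first, and $\epsilon=-1$ otherwise. Then $\epsilon A$ reaches $z$ by time $\gamma_U$, except with probability $C/K$.

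Finally, $\ell_T$ has the law of $|M_T|$, whose density is at most $T^{-1/2}$. Hence $\bP[\gamma_U>T]\le\bP[\ell_T\le U]\le nR/\sqrt T=1/K$.
\end{proof}

\section{The coupling}\label{sec:coupling}

As in \cite{BCK}, we alternate between the two settings of the diffusion. Switching it on narrows the gap, at the price of an error in $Z$, and switching it off removes that error. Lemma \ref{lem:growth} bounds the error above by the same quantity that Lemmas \ref{lem:gap} and \ref{lem:cross} use to bound the available correction below. The profile therefore cancels from the estimates.

\subsection{A single stage}

\begin{lemma}\label{lem:stage}
Let $K\ge5000$ and $0<\rho=\rho_0<\infty$. There are a co-adapted coupling and a stopping time $T\le K^{32}\rho^2$ such that
\[
\bP[\rho_T>\rho/2]\le C/K.
\]
They can be chosen to depend measurably on the starting points.
\end{lemma}

\begin{proof}
Let $m=M_0$, $R=K^2\rho$ and $e=e(m,R)$. The stage has two phases. It is abandoned if the first is unfinished at time $K^2\rho^2$, or the second at time $K^{32}\rho^2$. We let $T$ be the time at which it is completed or abandoned.

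\emph{Case 1: $e>\kappa R$.} Lemma \ref{lem:gap}, with $\delta=\rho/2$, gives $h\in(0,\rho/4]$ such that $\sigma(g_h)\ge e/(16K^4)$. Let $\epsilon$ be the sign that Lemma \ref{lem:cross} gives for $g_h$ with $\Lambda=64K^4$, and note that $\Lambda\sigma(g_h)\ge4e$. In the $(H,Z)$ plane, define the switching curve
\[
\Gamma=\{H=\epsilon h,\ Z\le0\}\ \cup\ \{|H|\le h,\ Z=0\}\ \cup\ \{H=-\epsilon h,\ Z\ge0\}.
\]

In the first phase the diffusion is on, until $(H,Z)$ hits $\Gamma$. A continuous path that visits both of the lines $H=\pm h$ must hit $\Gamma$. Indeed, it contains a piece that runs from one line to the other inside the strip $|H|\le h$. If neither end of this piece is on $\Gamma$, then $Z$ has opposite signs at the two ends, and so vanishes in between.

Now $|H_0|+h\le\rho$, so $H$ has visited both lines once $H-H_0$ has reached both $\rho$ and $-\rho$. By the reflection principle, the first phase finishes by time $K^2\rho^2$, except with probability $2/K$. Apply Lemma \ref{lem:growth} with $r=R$ and $t=K^2\rho^2$. Except with a further probability $72/K$, the phase ends with
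\begin{equation}\label{eq:error}
|Z|\le2s(m,R)\le4e.
\end{equation}

In the second phase the diffusion is off, until $Z=0$. If $Z=0$ already, this phase is empty. Otherwise, note that the midpoint has not moved, so $M$ now performs a Brownian motion from $m$, independent of the past. Let $A$ be the functional of Lemma \ref{lem:cross} for $g_h$. If $Z<0$ then $H=\epsilon h$, and $Z$ changes by $\epsilon A$. If $Z>0$ then $H=-\epsilon h$, and $Z$ changes by $-\epsilon A$. Given \eqref{eq:error}, in either event $Z$ has reached $0$ by the time $\epsilon A$ reaches $4e$. Except with probability $C/K$, this takes no longer than
\[
(\Lambda^2K^5R)^2=4096^2K^{30}\rho^2\le(K^{32}-K^2)\rho^2.
\]
When the stage is completed $Z=0$, so $\rho_T=2|H_T|\le2h\le\rho/2$.

\emph{Case 2: $e\le\kappa R$.} In the first phase the diffusion is on, until $H=0$. As before, except with probability $74/K$, this phase finishes in time and leaves $|Z|\le2s(m,R)\le4\kappa R$. If $\kappa=0$ the tracers have then met. In the second phase we take $\ud B'=\ud B$ and $\ud W'=-\ud W$, until $Z=0$. Since $X=X'$, we have $\ud Z=2\kappa\,\ud W$. So, except with a further probability $2/K$, the phase finishes within time $K^2R^2=K^6\rho^2$, and then $\rho_T=0$.

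For measurability, note that $\rho$ is lower semicontinuous in $(p,p')$. Take $h/\delta$ to be the first suitable rational in a fixed enumeration, and take $\epsilon=1$ whenever that sign satisfies Lemma \ref{lem:cross}. These choices are Borel functions of $(m,\rho)$.
\end{proof}

\subsection{Repeating the stages}

Each stage may fail, with a probability that does not decrease as the tracers approach one another. However, a failure typically increases the distance by no more than a power of $K$, so a small moment of the distance still contracts.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Consider one stage, and put $Q=\rho_T/\rho_0$. Lemmas \ref{lem:stage} and \ref{lem:growth} give
\[
\bP[Q>\tfrac12]\le C/K,\qquad\bP[Q>u]\le CK^{16}/u\quad(u\ge4).
\]
Let $\alpha=1/20$. Splitting the range of $Q$ at $\frac12$ and at $K^{17}$, we obtain
\[
\bE Q^\alpha\le2^{-\alpha}+\frac CK\,K^{17\alpha}
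+\int_{K^{17}}^\infty\alpha u^{\alpha-1}\,\frac{CK^{16}}u\,\ud u
\le2^{-\alpha}+CK^{-3/20}.
\]
Fix an absolute constant $K$ for which the right-hand side is some $\beta<1$.

Now run stages one after another, each chosen from the positions at the end of the last. If the tracers have met, all later stages are empty. Let $T_j$ be the time at which stage $j$ ends, with $T_0=0$, and let $T_\infty=\lim T_j$. After $T_\infty$ take $\ud B'=\ud B$ and $\ud W'=\ud W$. The signs are predictable, so by L\'evy's characterization this is a co-adapted coupling.

By the strong Markov property, $\bE\rho_{T_j}^\alpha\le\beta^j\rho^\alpha$. Also $T_\infty\le K^{32}\sum_{j\ge0}\rho_{T_j}^2$. Since $u\mapsto u^{\alpha/2}$ is subadditive,
\begin{equation}\label{eq:moment}
\bE\,T_\infty^{1/40}\le\frac{K^{4/5}}{1-\beta}\,\rho^{1/20}.
\end{equation}
In particular, almost surely $T_\infty<\infty$ and $\rho_{T_j}\to0$. At time $T_j$ we have $2|H|\le\rho_{T_j}$ and $|Z|\le s(M,\rho_{T_j})$. By continuity of the paths and of $s$, both $H$ and $Z$ vanish at $T_\infty$. Hence $\tau\le T_\infty$, and (i) follows from \eqref{eq:moment} and Markov's inequality.
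\end{proof}

\section{Mixing in a periodic channel}\label{sec:channel}

We now take $y$ modulo $2\pi$. The cross-section may be the line, a circle, or an interval with reflecting walls. In the last two cases we extend $v$ to $\bR$, periodically or by repeated reflection, and use this extension in \eqref{eq:s}. A tracer in the channel is then the image of a tracer in the plane.

Let $P_t$ be the transition semigroup, and let $\Pi$ denote averaging over $y$. There are three natural measures of the time taken to mix along streamlines:
\begin{align*}
\tdis&=\inf\bigl\{t:\ \|P_t(1-\Pi)\|_{L^2\to L^2}\le\tfrac12\bigr\},\\
\tmix&=\inf\bigl\{t:\ d_t(p,p')\le\tfrac14\text{ whenever }x=x'\bigr\},\\
\tcpl&=\inf\bigl\{t:\ \text{whenever }x=x',\text{ some co-adapted coupling has }\bP[\tau>t]\le\tfrac14\bigr\}.
\end{align*}
We compare them with the length
\[
L=\inf\{r:\ s(m,r)\ge\pi\text{ for all }m\}\in(0,\infty].
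\]

\begin{theorem}\label{thm:channel}
For each of these three cross-sections, every locally bounded Borel $v$ and every $\kappa\ge0$,
\[
cL^2\le\tdis\le\tmix\le\tcpl\le CL^2,
\]
where $c$ and $C$ are absolute constants.
\end{theorem}

The new content is the last inequality, and with it the bound on $\tmix$. For continuous $v$ on the circle and $\kappa=0$, the weaker bound $\tdis\le CL^2$ follows from \cite[Theorem 1.3 and Lemma 4.3]{W}. The first inequality uses the spread of a tracer, in the spirit of \cite{CD}, and the second is a standard interpolation argument; compare \cite[Remark 2.2]{GLM}.

\begin{proof}
Suppose that $L<\infty$. Two points on one streamline lift to points of the plane with $|y-y'|\le\pi$, and these have $\rho\le L$. So Theorem \ref{thm:main}(i) gives $\tcpl\le CL^2$. The inequality $\tmix\le\tcpl$ is \eqref{eq:aldous}.

The operators $P_t$ and $\Pi$ commute. So, if $t>\tmix$, then $P_t(1-\Pi)$ has norm at most $\frac12$ on $L^\infty$. Its adjoint is the corresponding operator for $-v$, which is conjugate to it under $y\mapsto-y$. The same bound therefore holds on $L^1$, and by interpolation on $L^2$. Hence $\tdis\le\tmix$.

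Finally, let $0<r<L$ and choose $m$ with $s(m,r)<\pi$. Let $I$ and $I'$ be the images in the cross-section of the intervals about $m$ of radius $r$ and $r/2$. In all three cases $|I'|\ge|I|/2$. Take $f(x,y)=\exp(iy)1_I(x)$ and $t=\delta r^2$, with $\delta\le1$. For $x\in I'$, Lemma \ref{lem:spread} and \eqref{eq:doob} give
\[
|P_tf(x,y)-\exp(i(y+bt))|\le8\delta+4\pi\delta^{1/4}.
\]
Fix an absolute $\delta>0$ that makes this at most $\frac14$. Then $\|P_tf\|_2\ge\frac34\,2^{-1/2}\|f\|_2>\frac12\|f\|_2$. As $\Pi f=0$, we have $\tdis\ge\delta r^2$. Let $r\uparrow L$.
\end{proof}

By the semigroup property, the proof also gives
\[
\|P_t(1-\Pi)\|_{L^q\to L^q}\le C\exp(-ct/L^2),\qquad1\le q\le\infty.
\]
Every known bound on the dissipation time of such a shear flow is thus a bound on its mixing and coupling times. For example, the profile $v(x)=\sum_{n\ge1}n^{-3/2}\sin(3^nx)$ has $\tdis=O(|\log D|^{3/2})$ as the diffusivity $D$ tends to $0$ \cite[Lemma 5.4]{W}. Here the loss of a logarithm would change the exponent. Theorem \ref{thm:channel} shows that $\tmix$ and $\tcpl$ are also $O(|\log D|^{3/2})$, even without streamwise diffusion.

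\section{Variant problems}\label{sec:variant}

\subsection{Singular profiles}

Our estimates involve $v$ only through $L^2$ norms of $\psi$. For any $\psi\in L^2_{\mathrm{loc}}(\bR)$ we may define the tracer by
\[
Y_t=y+2\int_x^{X_t}\psi(u)\,\ud u-2\int_0^t\psi(X_u)\,\ud B_u+\kappa W_t.
\]
Theorem \ref{thm:main} remains true, provided that $\kappa>0$ or $\psi$ is not affine. Equation \eqref{eq:ito} now follows from the definition, and only Lemma \ref{lem:cross} used more regularity.

To extend that lemma, define $A$ from $g$ in the same way, and take smooth $g^{(j)}\to g$ in $L^2_{\mathrm{loc}}$. Then $\sigma(g^{(j)})\to\sigma(g)$, and the corresponding functionals converge to $A$ uniformly on $[0,T]$, in probability. Pass to a subsequence on which the sign $\epsilon$ is constant. The event in the lemma is given by a strict inequality, so the bound survives in the limit.

When $\psi$ is a unit step and $\kappa=0$, the process $Y-y$ is Brownian local time. So one construction covers both the Kolmogorov diffusion of \cite{BCK} and the example of \cite{K}.

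\subsection{Cross-sections of higher dimension}

Now let $X$ be Brownian motion in a cross-section $\Sigma$ of dimension $d$, with $Y$ given by \eqref{eq:sde} modulo $2\pi$. Lemma \ref{lem:cross} relied on returns to a point, and is no longer available. We can still compare $\tmix$ with $\tdis$, by using the strength of the cross-stream diffusion in a different way: we vary it analytically.

\begin{theorem}\label{thm:pipe}
Let $\Sigma$ be $\bR^d$, a flat $d$-torus, or the closure of a smooth bounded convex domain in $\bR^d$ with a reflecting wall. For every locally bounded Borel $v:\Sigma\to\bR$ and every $\kappa\ge0$,
\[
\tdis\le\tmix\le C_d\,\tdis,
\]
where $C_d$ depends only on $d$.
\end{theorem}

Put $A_t=\int_0^tv(X_u)\,\ud u$. For a bounded functional $F$ of the path of $X$ on $[0,t]$, define an operator on $L^2(\Sigma)$ by
\[
[F]_t\,g(x)=\bE_x[F\,g(X_t)].
\]
If $|F|\le G$ then $\|[F]_t\|\le\|[G]_t\|$. In particular, $[F]_t$ is a contraction when $|F|\le1$. By the Markov property, a product of functionals of consecutive time intervals gives the product of their operators.

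\begin{lemma}\label{lem:clock}
Let $\Omega$ be the open unit disc or the open right half-plane. Let $\omega(\zeta,u)$ be continuous on $\Omega\times[0,T]$ and holomorphic in $\zeta$, with positive real part, and real for real $\zeta$. Fix $k\in\bR$. For real $\zeta\in\Omega$ put
\[
\theta_\zeta(u)=\int_0^u\omega(\zeta,u')\,\ud u',\qquad
V(\zeta)=\Bigl[\exp\Bigl(ik\int_0^Tv(X_{\theta_\zeta(u)})\,\ud u\Bigr)\Bigr]_{\theta_\zeta(T)}.
\]
For unit vectors $f,g\in L^2(\Sigma)$, the function $\langle V(\zeta)g,f\rangle$ extends holomorphically to $\Omega$, with modulus at most $1$.
\end{lemma}

\begin{proof}
The heat semigroup $S_t$ of $\Sigma$ is self-adjoint, so it extends to a holomorphic family of contractions on $\re t>0$. Replace the integral of $v$ by its Riemann sum at the points $u_j=jT/n$. Then $V(\zeta)$ becomes the ordered product
\[
\prod_{j=1}^nS_{\theta_\zeta(u_j)-\theta_\zeta(u_{j-1})}\exp(ikvT/n),
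\]
which is a holomorphic family of contractions on all of $\Omega$.

If $v$ is continuous, the Riemann sums converge for real $\zeta$, and Vitali's theorem gives the result. A general $v$ is an almost everywhere, locally bounded limit of continuous functions. Since $X_t$ has a density, the corresponding integrals converge almost surely, and we apply Vitali's theorem again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pipe}]
The proof that $\tdis\le\tmix$ in \S\ref{sec:channel} did not use the dimension. For the other inequality, let $T_0>\tdis$. On functions $\exp(iy)g(x)$, the operator $P_t$ acts as $\exp(-\kappa^2t/2)[\exp(iA_t)]_t$. If $\kappa^2T_0\ge\log2$, the streamwise noise alone gives $\tmix\le CT_0$. Otherwise $T=2T_0$ satisfies
\begin{equation}\label{eq:first}
\|[\exp(iA_T)]_T\|\le\tfrac12.
\end{equation}
Adding independent streamwise noise cannot increase $d_t$, so we may now take $\kappa=0$.

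\emph{Stronger stirring also dissipates.} Let $a:[0,t]\to[1,\Lambda]$ be continuous, with $\int_0^ta\ge T$. We claim that
\begin{equation}\label{eq:harnack}
\Bigl\|\Bigl[\exp\Bigl(i\int_0^ta(r)v(X_r)\,\ud r\Bigr)\Bigr]_t\Bigr\|\le1-\frac1{2\Lambda}.
\end{equation}
We may assume that $\Lambda>1$ and, by shortening the interval, that $\int_0^ta=T$. Use the variable $u=\int_0^ra$, and write $1/a=\chi(u)+(1-\chi(u))/\Lambda$ with $0\le\chi\le1$. Apply Lemma \ref{lem:clock} on the half-plane, with $k=1$ and $\omega=\chi+(1-\chi)\zeta$. Then $V(1)$ is the operator in \eqref{eq:first}, and $V(1/\Lambda)$ is the operator in \eqref{eq:harnack}.

The function $1-\re\langle V(\zeta)g,f\rangle$ is harmonic and non-negative, and is at least $\frac12$ at $\zeta=1$. By Harnack's inequality in the half-plane, it is at least $1/(2\Lambda)$ at $\zeta=1/\Lambda$. This proves \eqref{eq:harnack}.

\emph{A block of length $3T$.} Put
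\[
A=A_{3T},\qquad N=\int_0^{3T}\Bigl(1-\frac{2r}{3T}\Bigr)v(X_r)\,\ud r.
\]
We claim that, for every integer $k\ne0$,
\begin{equation}\label{eq:block}
\|[\exp(ikA)]_{3T}\|\le\frac12,\qquad
\|[\cos^2N]_{3T}\|\le\frac78,\qquad
\|[\exp(ikA)\sin^2N]_{3T}\|\le\frac4{k^2}.
\end{equation}
By complex conjugation we may take $k>0$. For the first bound, apply \eqref{eq:harnack} with $a=k$ on each of $3k$ intervals of length $T/k$, and note that $(1-\frac1{2k})^{3k}\le\frac12$.

For the second, $a(r)=2(1-\frac{2r}{3T})$ lies in $[1,2]$ on $[0,3T/4]$, and has integral $9T/8$ there. So $\|[\exp(\pm2iN)]_{3T}\|\le\frac34$. Now use $\cos^2N=\frac12(1+\cos2N)$.

For the third, let $-1<\zeta<1$ and substitute $u=r+\zeta r(1-\frac r{3T})$, which maps $[0,3T]$ onto itself. Its inverse has derivative
\[
\omega(\zeta,u)=(1+2\zeta\cos\vartheta+\zeta^2)^{-1/2}
=(1+\zeta\mathrm e^{i\vartheta})^{-1/2}(1+\zeta\mathrm e^{-i\vartheta})^{-1/2},
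\qquad\cos\vartheta=1-\frac{2u}{3T}.
\]
The last product has positive real part throughout the unit disc. So Lemma \ref{lem:clock} applies on $[0,3T]$, with $V(\zeta)=[\exp(ik(A+\zeta N))]_{3T}$. If $F(\zeta)=\langle V(\zeta)g,f\rangle$, then
\[
\tfrac14\bigl(2F(0)-F(\zeta)-F(-\zeta)\bigr)
\]
is bounded by $1$ on the disc and has a double zero at $0$. By the Schwarz lemma, its modulus is at most $|\zeta|^2$. Its value at $\zeta=2/k$ is $\langle[\exp(ikA)\sin^2N]_{3T}\,g,f\rangle$. This gives the third bound for $k>2$, and that bound is trivial for $k\le2$.

\emph{Many blocks.} Take $n$ consecutive blocks, let $N_j$ be the value of $N$ on the $j$th, and put $G=\prod_{j=1}^n\cos^2N_j$. Then
\[
1-G=\sum_{j=1}^n\cos^2N_1\cdots\cos^2N_{j-1}\,\sin^2N_j.
\]
So \eqref{eq:block} gives $\|[G]_{3nT}\|\le(7/8)^n$ and
\begin{equation}\label{eq:many}
\|[(1-G)\exp(ikA_{3nT})]_{3nT}\|
\le\sum_{j=1}^n\Bigl(\frac78\Bigr)^{j-1}\frac4{k^2}\Bigl(\frac12\Bigr)^{n-j}
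\le\frac{11}{k^2}\Bigl(\frac78\Bigr)^n.
\end{equation}

\emph{Starting from a point.} Balls in $\Sigma$ satisfy $|\mathcal B(x,\lambda r)|\le\lambda^d|\mathcal B(x,r)|$ for $\lambda\ge1$. The heat kernel satisfies the Li--Yau bound \cite{LY}
\[
q_t(x,x')\le\frac{C_d}{|\mathcal B(x,\sqrt t)|}\exp\Bigl(-\frac{\mathrm{dist}(x,x')^2}{C_dt}\Bigr).
\]
Start a tracer at $(x,y)$. Run it for time $T$, and then for $n$ blocks, so that $t=(3n+1)T$. Put $\mathcal B=\mathcal B(x,n\sqrt T)$. The two bounds just stated give
\[
\bP[X_t\notin\mathcal B]\le C_d\exp(-n/C_d),\qquad
\Theta:=\|q_T(x,\cdot)\|_2\,|\mathcal B|^{1/2}\le C_dn^{d/2}.
\]

On the event $X_t\in\mathcal B$, split the law of $(X_t,Y_t)$ into two parts, with weights $G$ and $1-G$. The first part has mass at most $\Theta(7/8)^n$. For the second, note that the measure $\bE_x[\exp(ikA_T);X_T\in\cdot\,]$ has a density bounded in modulus by $q_T(x,\cdot)$. So, by \eqref{eq:many} and the Cauchy--Schwarz inequality, the $k$th Fourier coefficient in $y$ of the second part is a measure on $\mathcal B$ of total variation at most $11\Theta(7/8)^nk^{-2}$.

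Summing over $k\ne0$, the second part is within $C\Theta(7/8)^n$ of a measure that is invariant under translation in $y$. Changing the initial value of $y$ only translates the law. Hence, whenever $x=x'$,
\[
d_t(p,p')\le C_d\bigl(\exp(-n/C_d)+n^{d/2}(7/8)^n\bigr).
\]
This is at most $\frac14$ for some $n$ depending only on $d$. So $\tmix\le C_dT_0$, and we let $T_0\downarrow\tdis$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The on--off control studied in \cite{JM}, together with reflection of the streamwise noise when that noise dominates, recovers the mixing time scale of any steady planar shear flow with a locally bounded profile. It does so for each pair of starting points. Critical points, jumps, flat stretches and roughness need no separate treatment, because they enter only through $s(m,r)$.

The exponent $1/40$ in Theorem \ref{thm:main} has not been optimized, but no exponent above $1/4$ is valid for all profiles. To see this, let $\kappa=0$ and let $\psi\ne0$ be smooth with compact support. The calculation of Lemma \ref{lem:spread}, with $g=\psi$, gives $\bE|Y_t-y|^2=O(\sqrt t)$. So tracers started a large multiple of $t^{1/4}$ apart on one streamline have $d_t\ge\frac12$. By translation invariance and the triangle inequality, for tracers started a unit distance apart, $d_t$ is at least of order $t^{-1/4}$. We do not know the best universal exponent.

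Two further questions remain. The first is whether $\tcpl\le C_d\,\tmix$ for cross-sections of dimension $d\ge2$. Theorem \ref{thm:pipe} identifies the time scale to aim for, but its proof does not give a co-adapted coupling. The second is whether co-adapted couplings remain accurate in flows that are not parallel, where the separation can grow exponentially while the diffusion is off.

\end{document}
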